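# The Optimal Trade-off Between Samples and Matrix–Vector Products in Affinely Constrained Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** After $N$ samples, the error of the stochastic alternating direction method of multipliers is dominated by a term $\sigma D/\sqrt N$, which importance sampling is designed to reduce. We show that the affine constraint can itself be used to reduce this term, and we determine the cost of doing so. For every profile of the gradient noise over the singular values of the constraint matrix, we find the number of matrix–vector products that is necessary and sufficient to reach a given accuracy below this term with $N$ samples, up to absolute constants in both budgets. It is governed by a logarithmic integral of the profile. A second, quadratic integral appears when a regularizer or a side constraint is allowed. The upper bound holds on unbounded sets and controls both the objective residual and the feasibility violation. The lower bound holds for all randomized methods in the stochastic first-order oracle model.

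**Keywords** Stochastic ADMM · Importance sampling · Oracle complexity · Polynomial filter · Logarithmic integral

**Mathematics Subject Classification** 90C15 · 90C25 · 90C60

## 1 Introduction

Stochastic versions of the alternating direction method of multipliers (ADMM) solve affinely constrained problems without computing full gradients and without projecting onto the constraint. The slowest term in their error bounds is proportional to the standard deviation of the stochastic gradient. Chen, Chen, Ouyang and Pasiliao [1] reduce this term by sampling each scenario in proportion to a bound on its gradient norm.

Neither these weights nor the resulting variance estimate depends on the constraint. Yet noise in the row space of the constraint matrix only perturbs the Lagrange multiplier, and an exact projection would remove it. A method that can only multiply by the matrix can remove part of it. How small can the sampling error be made with a given number of such products? This paper answers the question with an algorithm and a matching lower bound.

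Section 2 states the problem and reviews earlier work. Section 3 presents the sampling weights, the algorithms and the main theorems, which are proved in Sect. 4. Section 5 works out examples, and Sect. 6 concludes.

## 2 Problem Formulation and Related Works

We study the problem considered in [1]:

$$\min_{x\in X,\,y\in Y}\ f(x)+g(y)\quad\text{s.t.}\quad Kx+By=c,\qquad f(x)=\mathbb E_\xi[F(x,\xi)].\tag{1}$$

The sets $X,Y$ are closed, convex and possibly unbounded. The function $f$ is convex with an $L$-Lipschitz gradient on the whole space, and $g$ is proper, closed and convex. Put $z=(x,y)$ and $A=[K\ B]$, and regard $f$ as a function of $z$. Let $\psi$ be the sum of $g$ and the indicator of $X\times Y$. Then (1) becomes

$$\min_z\ \Phi(z):=f(z)+\psi(z)\quad\text{s.t.}\quad Az=c.\tag{2}$$

We scale the constraint so that $\|A\|\le1$. We assume that there are a solution $z^*$, with value $\Phi^*$, and a multiplier $\lambda^*$ such that

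$$\Phi(z)-\Phi^*\ge\langle\lambda^*,Az-c\rangle\quad\text{for all }z.\tag{3}$$

A *stochastic oracle*, called at $z$, draws a fresh sample $\xi$ and returns a vector $G(z,\xi)$ with mean $\nabla f(z)$. Its noise is $\delta=G(z,\xi)-\nabla f(z)$.

The stochastic ADMM and primal–dual methods of [2–4] have the sampling error $O(\sigma D/\sqrt N)$, where $\sigma^2$ bounds the total variance and $D$ bounds the distance to a solution. Following [5], the method of [1] replaces $\sigma$ by $\mathbb E[J(\xi)]$, where $J(\xi)\ge\|\nabla_xF(x,\xi)\|$. Sliding methods [7–9] count oracle calls and products separately, but their sample bounds do not improve when more products are allowed. The lower bounds of [10, 11] on the number of products concern noise-free problems.

When projections are exact, only the noise tangent to the active constraints matters asymptotically [12]. Aolaritei et al. [13] optimize an importance distribution in that regime. For consensus constraints, repeated or Chebyshev-accelerated gossip averages over the network at a cost that depends on the spectral gap [14, 15]. The role of the whole spectrum is studied in [16, 17].

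The closest lower bound is that of Woodworth et al. [18]. They determine, up to logarithms, the complexity of distributed stochastic optimization when each communication round gives exact averaging. We know of no earlier characterization for a general matrix, where noise can only be removed gradually.

### 2.1 Contributions

Let $\sigma(r)^2$ bound the variance of the noise on the singular values of $A$ that are at most $1/r$. Define

$$Q_1(\eta)=\int_0^\infty\log_+\frac{\sigma(r)}{\eta}\,dr,\qquad Q_2(\eta)=\Big(\int_{\{r:\ \sigma(r)>\eta\}}\frac{\sigma(r)^2}{\eta^2}\,r\,dr\Big)^{1/2}.\tag{4}$$

Suppose that the target accuracy $\epsilon$ lies below the classical sampling error, and let $\Lambda\ge\|\lambda^*\|$. Our main result is that the optimal number of products with $N$ samples is

$$M\asymp\frac{\Lambda D}{\epsilon}+\sqrt{\frac{LD^2}{\epsilon}}\;Q_1(\eta)+Q_2(\eta),\qquad\eta\asymp\frac{\epsilon\sqrt N}{D}.\tag{5}$$

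When $\psi=0$, the optimal number is given by (5) without $Q_2$. Only absolute constants are hidden. In particular, three products per sample suffice to leave only the tangent noise in the $1/\sqrt N$ term. The analysis also gives importance weights that depend on the constraint.

The algorithm builds on accelerated stochastic approximation [6], sliding [7], the multiplier schedule of [1] and Chebyshev filtering [14]. The lower bound uses rare-event oracles [18, 19], a smoothed maximum function [20] and a random rotation argument related to [21]. Its new ingredient is a *decoy* vector, obtained by duality from the nonexistence of a good polynomial filter. The decoy has the same tangent part as the true gradient, but its Krylov space stays orthogonal to that gradient for about $Q_1(\eta)$ steps.

### 2.2 Notations

Norms are Euclidean, $\log_+t=\max\{\log t,0\}$, and $S_t=t(t+1)/2$. The starting point $z_0\in\operatorname{dom}\psi$ satisfies $\|z_0-z^*\|\le D$. For a positive $\Lambda\ge\|\lambda^*\|$, put

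$$\operatorname{Err}(z)=\Phi(z)-\Phi^*+2\Lambda\|Az-c\|.$$

By (3), both $|\Phi(z)-\Phi^*|$ and $\Lambda\|Az-c\|$ are at most $\operatorname{Err}(z)$.

Let $\Pi_r$ be the orthogonal projector onto the eigenspaces of $A^TA$ with eigenvalues at most $r^{-2}$. A *profile* is a nonincreasing function $\sigma:(0,\infty)\to[0,\infty)$ that is constant on $(0,2]$. The oracle has profile $\sigma$ if

$$\mathbb E\|\Pi_r\delta\|^2\le\sigma(r)^2\quad\text{for all }z\text{ and all }r>0.\tag{6}$$

Thus $\sigma(2)^2$ bounds the total variance, and $\sigma(\infty)^2$ bounds the variance in $\ker A$. Every oracle of bounded variance has a profile.

Let $\mathcal C$ be the class of instances, in all dimensions, with given $L,D,\Lambda$ and $\sigma$. Let $\mathcal C_0$ be the subclass with $\psi=0$. An *$(N,M)$-method* is a randomized algorithm that knows these parameters, $z_0$ and $c$. It makes at most $N$ oracle calls and at most $M$ products with $A$ or $A^T$, at arbitrary points. It accesses $\psi$ through proximal maps, whose number may have any bound independent of the dimension.

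## 3 Stochastic Augmented Lagrangian Methods with Noise Filtering

### 3.1 Importance Sampling under an Affine Constraint

For $q>0$, define

$$\|v\|_q^2=\min_\zeta\Big\{\|v-A^T\zeta\|^2+\frac{\|\zeta\|^2}{q^2}\Big\}=\langle v,(I+q^2A^TA)^{-1}v\rangle,\tag{7}$$

and let $V_q^2$ bound $\mathbb E\|\delta\|_q^2$ uniformly in $z$. Theorem 3.1 shows that $V_q$ replaces the standard deviation when $O(q)$ products are spent on each batch of samples.

Suppose that $\|(\nabla_xF(x,\xi),0)\|_q\le J_q(\xi)$. Draw $\xi$ with density $w$ relative to its original law, and divide the gradient by $w(\xi)$. We may then take $V_q^2=\mathbb E[J_q^2/w]$. As in [1, 5], the Cauchy–Schwarz inequality shows that this bound is smallest for

$$w(\xi)=\frac{J_q(\xi)}{\mathbb E[J_q(\xi)]},\qquad V_q=\mathbb E[J_q(\xi)].\tag{8}$$

The weights of [1] correspond to $q\to0$, and the difference can be large. Suppose that half of the scenarios have unit gradients in $\ker A$, and the others have gradients of length $\vartheta$ orthogonal to $\ker A$. The tangent second moment is $1/2$ without weights and $(1+\vartheta)/4$ with weights proportional to the gradient norm. With (8), $V_q^2\to1/4$ as $q\to\infty$.

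### 3.2 Algorithms and Main Results

Algorithm 1 takes $q$ accelerated steps on an augmented Lagrangian for each batch. Step (9) separates into a projection onto $X$ and a proximal step for $g$ on $Y$.

---

**Algorithm 1** Stochastic augmented Lagrangian method with sliding

Choose integers $R,q,m\ge1$ and $\beta\ge4L$. Set $\kappa=\beta S_q/2$, $\rho=\kappa/(2R^2)$, $z_0^{ag}=z_0$ and $\lambda_0=0$. For $t=1,\dots,R$:

1. Let $G_t$ be the mean of $m$ oracle answers at $z_t^{md}=(S_{t-1}z_{t-1}^{ag}+tz_{t-1})/S_t$. Put
$$\phi_t(z)=t\langle G_t,z\rangle-t\langle\lambda_{t-1},Az-c\rangle+\tfrac\kappa2\|Az-c\|^2.$$
2. Set $u_0=v_0=z_{t-1}$. For $j=1,\dots,q$, compute $p_j=(S_{j-1}u_{j-1}+jv_{j-1})/S_j$,
$$v_j=\operatorname*{argmin}_z\ \sum_{i\le j}i\langle\nabla\phi_t(p_i),z\rangle+S_jt\,\psi(z)+\Big(\kappa+\frac{\beta S_j}2\Big)\|z-z_{t-1}\|^2,\tag{9}$$
and $u_j=(S_{j-1}u_{j-1}+jv_j)/S_j$.
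3. Set $z_t=v_q$, $\tilde z_t=u_q$, $\lambda_t=\lambda_{t-1}-\rho t(A\tilde z_t-c)$ and $z_t^{ag}=(S_{t-1}z_{t-1}^{ag}+t\tilde z_t)/S_t$.

Output $z_R^{ag}$.

---

**Theorem 3.1** *Algorithm 1 makes $N=mR$ oracle calls and at most $3qR$ products. Put*

$$\mu=\frac{\beta q^2}{32},\qquad\Delta=\frac{2\beta D^2}{R^2}+\frac{4RV_q^2}{\beta m}.$$

*Then*

$$\mathbb E[\Phi(z_R^{ag})-\Phi^*]\le\Delta,\qquad\mathbb E\|Az_R^{ag}-c\|\le\frac{\|\lambda^*\|}{\mu}+\sqrt{\frac\Delta\mu}.\tag{10}$$

*If $\beta=4L+\sqrt2R^2V_q/(D\sqrt N)+4R\Lambda/(qD)$, then*

$$\mathbb E\operatorname{Err}(z_R^{ag})\le\frac{8LD^2}{R^2}+\frac{16\Lambda D}{qR}+\frac{6V_qD}{\sqrt N}.\tag{11}$$

Rapidly decreasing profiles call for a sharper filter than (7). For a target accuracy $\epsilon$, put

$$\eta_-=\frac{\epsilon\sqrt N}{160D},\qquad\eta_+=\frac{400\,\epsilon\sqrt N}{D}.$$

Let $P(t)=1-t\tilde P(t)$ be the explicit polynomial of Lemma 4.3 for $\eta=\eta_-$, and let $d$ be its degree. Define

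$$H=A\tilde P(A^TA),\qquad T(z)=z-H^T(Az-c)=z^*+P(A^TA)(z-z^*).$$

For a vector $\hat g$, the function

$$\tilde f(z)=f(T(z))+\langle\hat g,z-T(z)\rangle\tag{12}$$

agrees with $f$ whenever $Az=c$. It has the stochastic gradient $\hat g+P(A^TA)\big(G(T(z),\xi)-\hat g\big)$. A whole batch at one point costs $4d$ products.

---

**Algorithm 2** Filtered method

Let $\bar R$ be the least power of two with $\bar R\ge6\sqrt{LD^2/\epsilon}$. Set $\gamma=\epsilon/(9D^2)$, $\beta=\gamma\bar R^2$ and $m=\lfloor N/(4\bar R)\rfloor$. Let $q$ be the least positive integer with

$$q\ge48d,\qquad q\bar R\ge108\Lambda D/\epsilon+20Q_2(\eta_-).\tag{13}$$

Set $z'=z_0$. For $R=1,2,4,\dots,\bar R$:

1. Let $\hat g$ be the mean of $mR$ oracle answers at $z'$.
2. Run Algorithm 1 from $z_0$ with parameters $R,q,m,\beta$ and with $\tilde f$ in place of $f$. Replace $z'$ by its output.

Output $z'$. If $\psi=0$, omit $Q_2$ from (13), run only the stage $R=\bar R$ with $\hat g=0$, and output $T(z')$.

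---

**Theorem 3.2** *Let $\epsilon\le LD^2$ and $N\ge48\sqrt{LD^2/\epsilon}$. On $\mathcal C$, Algorithm 2 attains $\mathbb E\operatorname{Err}\le\epsilon$ with at most $N$ oracle calls and*

$$O\Big(\frac{\Lambda D}\epsilon+\sqrt{\frac{LD^2}\epsilon}\,\big(1+Q_1(\eta_-)\big)+Q_2(\eta_-)\Big)\tag{14}$$

*products and proximal steps, provided that this quantity is finite. On $\mathcal C_0$ the same holds without $Q_2$.*

**Theorem 3.3** *Let $\epsilon\le LD^2/768$. If an $(N,M)$-method attains $\mathbb E\operatorname{Err}\le\epsilon$ on every instance of $\mathcal C_0$, then*

$$N\ge\frac1{56}\sqrt{\frac{LD^2}\epsilon},\qquad M\ge\frac{\Lambda D}{2\epsilon}-2,\qquad M\ge\frac1{1792}\sqrt{\frac{LD^2}\epsilon}\;Q_1(\eta_+).\tag{15}$$

*If it does so on every instance of $\mathcal C$, then also $M\ge Q_2(\eta_+)/160$.*

**Corollary 3.1** *Let $\epsilon\le LD^2/768$ and $\sigma(2)\ge e\eta_+$. If some $(N,M)$-method attains accuracy $\epsilon$ on $\mathcal C$, or on $\mathcal C_0$, then Algorithm 2 attains it on the same class with $O(N)$ oracle calls and $O(M)$ products.*

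*Proof* Run Algorithm 2 with the budget $64000^2N$, for which $\eta_-$ equals the original $\eta_+$. Since $Q_1(\eta_+)\ge2$, we have $M\ge1$, and Theorem 3.3 bounds every term of (14) by $O(M)$. It also gives the required lower bound on the sample budget. □

The condition $\sigma(2)\ge e\eta_+$ says that $\epsilon$ is a constant factor below the classical term $\sigma(2)D/\sqrt N$.

## 4 Convergence Analysis

### 4.1 Basic Estimates

The first lemma is an estimate sequence argument, as in [23].

**Lemma 4.1** *In Algorithm 1, for every $z$,*

$$(\phi_t+t\psi)(\tilde z_t)-(\phi_t+t\psi)(z)\le\beta\|z-z_{t-1}\|^2-\beta\|z-z_t\|^2-\tfrac\beta2\|\tilde z_t-z_{t-1}\|^2.$$

*Proof* Let $\chi=t\psi+\frac\beta2\|\cdot-z_{t-1}\|^2$, and let $\ell_i$ be the linearization of $\phi_t$ at $p_i$. The point $v_j$ minimizes

$$\Psi_j=\sum_{i\le j}i(\ell_i+\chi)+\kappa\|\cdot-z_{t-1}\|^2,$$

which is $(2\kappa+\beta S_j)$-strongly convex. We claim that $\Psi_j(v_j)\ge S_j(\phi_t+\chi)(u_j)$. This holds for $j=0$, and by induction

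$$\begin{aligned}\Psi_j(v_j)&\ge S_{j-1}(\ell_j+\chi)(u_{j-1})+\kappa\|v_j-v_{j-1}\|^2+j(\ell_j+\chi)(v_j)\\&\ge S_j\big[(\ell_j+\chi)(u_j)+\tfrac\kappa2\|u_j-p_j\|^2\big]\ge S_j(\phi_t+\chi)(u_j).\end{aligned}$$

Here we used $u_j-p_j=(j/S_j)(v_j-v_{j-1})$, the inequality $S_j\ge j^2/2$, and the $\kappa$-smoothness of $\phi_t$. Strong convexity now gives

$$S_q(\phi_t+\chi)(u_q)+\Big(\kappa+\frac{\beta S_q}2\Big)\|z-v_q\|^2\le\Psi_q(z)\le S_q(\phi_t+\chi)(z)+\kappa\|z-z_{t-1}\|^2.$$

Divide by $S_q$ and substitute $\kappa=\beta S_q/2$. □

**Lemma 4.2** *Let $f$ be any convex $L$-smooth function of $z$. Let $z^*\in\operatorname{dom}\psi$ satisfy $Az^*=c$ and $\|z_0-z^*\|\le D$. Then*

$$\mathbb E\big[\Phi(z_R^{ag})-\Phi(z^*)+\mu\|Az_R^{ag}-c\|^2\big]\le\Delta.\tag{16}$$

*Proof* Write $s_t=A\tilde z_t-c$, $\delta_t=G_t-\nabla f(z_t^{md})$ and $F_t=S_t(\Phi(z_t^{ag})-\Phi(z^*))$. Since $z_t^{ag}-z_t^{md}=(t/S_t)(\tilde z_t-z_{t-1})$, smoothness and convexity give

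$$F_t-F_{t-1}\le t\big[\langle G_t-\delta_t,\tilde z_t-z^*\rangle+\psi(\tilde z_t)-\psi(z^*)\big]+L\|\tilde z_t-z_{t-1}\|^2.$$

Apply Lemma 4.1 at $z^*$ and use $\beta\ge4L$:

$$\begin{aligned}F_t-F_{t-1}\le{}&\beta\|z^*-z_{t-1}\|^2-\beta\|z^*-z_t\|^2-\tfrac\beta4\|\tilde z_t-z_{t-1}\|^2\\&+t\langle\lambda_{t-1},s_t\rangle-\tfrac\kappa2\|s_t\|^2-t\langle\delta_t,\tilde z_t-z^*\rangle.\end{aligned}\tag{17}$$

The multiplier update and $\rho t^2\le\kappa/2$ imply

$$t\langle\lambda_{t-1},s_t\rangle\le\frac{\|\lambda_{t-1}\|^2-\|\lambda_t\|^2}{2\rho}+\frac\kappa4\|s_t\|^2.\tag{18}$$

The remaining half of the penalty absorbs noise in the row space. Write $\delta_t=\delta_t'+A^T\zeta_t$, where $\delta_t'=(I+q^2A^TA)^{-1}\delta_t$ and $\zeta_t=q^2A\delta_t'$. This decomposition attains the minimum in (7). Since $A(\tilde z_t-z^*)=s_t$ and $\kappa\ge\beta q^2/4$, Young's inequality gives

$$-t\langle\delta_t,\tilde z_t-z^*\rangle\le-t\langle\delta_t',z_{t-1}-z^*\rangle+\frac\beta4\|\tilde z_t-z_{t-1}\|^2+\frac\kappa4\|s_t\|^2+\frac{4t^2}\beta\|\delta_t\|_q^2.\tag{19}$$

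The iterates are square integrable, because all updates are Lipschitz. Hence the first term on the right of (19) has mean zero. Summing (17)–(19) over $t$ yields

$$\mathbb E\Big[F_R+\frac{\|\lambda_R\|^2}{2\rho}\Big]\le\beta D^2+\frac{4V_q^2}{\beta m}\sum_{t\le R}t^2.$$

Finally, $\lambda_R=-\rho S_R(Az_R^{ag}-c)$, $\rho S_R/2\ge\mu$ and $\sum_{t\le R}t^2\le RS_R$. Divide by $S_R$. □

**Lemma 4.3** *Let $Q_1(\eta)<\infty$. There is a polynomial $P$ of degree $d\le4Q_1(\eta)$, depending only on $\sigma$ and $\eta$, with $P(0)=1$ and $|P|\le1$ on $[0,1]$, such that*

$$\mathbb E\|P(A^TA)\delta\|^2\le9\eta^2,\qquad\|H\|\le4d,\qquad\mathbb E\|H\delta\|^2\le\big(8Q_2(\eta)^2+16d^2\big)\eta^2.\tag{20}$$

*Proof* For $j\ge1$, let $r_j=\sup\{r:\sigma(r)>e^j\eta\}$, with $\sup\emptyset=0$. Then $\sum_jr_j\le Q_1(\eta)$. Every nonzero $r_j$ is at least 2, so there are finitely many, say $r_1\ge\dots\ge r_k$.

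Let $P_j$ be the Chebyshev polynomial of degree $\lceil3r_j\rceil\le4r_j$ for the interval $[(2r_j)^{-2},1]$, normalized by $P_j(0)=1$. Its modulus is at most 1 on $[0,1]$. On that interval it is at most $2\exp(-\lceil3r_j\rceil/r_j)\le e^{-2}$. Put $P=P_1\cdots P_k$.

Split the singular values at the points $1/(2r_1)\le\dots\le1/(2r_k)$ into bands numbered $0,\dots,k$, each containing its right endpoint. By (6), the variance in band $j$ is at most $e^{2(j+1)}\eta^2$. On this band $|P(\tau^2)|\le e^{-2j}$. The filtered variance is therefore at most $e^2\eta^2\sum_{j\ge0}e^{-2j}\le9\eta^2$.

Bernstein's inequality for $P(\sin^2\theta)$ gives $|1-P(\tau^2)|\le\pi d\tau$ on $[0,1]$. Hence the singular value of $H$ corresponding to $\tau$ is at most $2\min\{1/\tau,2d\}$. Since

$$\min\{1/\tau,2d\}^2=\int_0^{2d}2r\,\mathbf 1\{\tau\le1/r\}\,dr,$$

we obtain $\mathbb E\|H\delta\|^2\le8\int_0^{2d}r\sigma(r)^2dr$. Split this integral according to whether $\sigma(r)>\eta$. □

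### 4.2 Proof of Theorem 3.1

*Proof* Each inner step takes two products, and each multiplier update takes one. The first bound in (10) follows from (16). Put $s^2=\mathbb E\|Az_R^{ag}-c\|^2$. By (3) and (16), $\mu s^2\le\Delta+\|\lambda^*\|s$, which gives the second bound.

Since $2\Lambda t\le\mu t^2+\Lambda^2/\mu$ for all $t$, (16) also gives $\mathbb E\operatorname{Err}(z_R^{ag})\le\Delta+\Lambda^2/\mu$. Substituting the stated $\beta$ gives (11). □

### 4.3 Proof of Theorem 3.2

*Proof* We have $\beta\ge4L$, $\bar R\le12\sqrt{LD^2/\epsilon}$ and $m\bar R\ge N/8$. The algorithm makes at most $4m\bar R\le N$ oracle calls and at most $2\bar R(3q+4d)$ products. By (13) and $d\le4Q_1(\eta_-)$, this gives (14).

To bound the error, put $\mathcal B(z)=\|\nabla f(z)-\nabla f(z^*)\|^2/(2L)$. By (3), $A^T\lambda^*-\nabla f(z^*)\in\partial\psi(z^*)$. Therefore

$$\mathcal B(z)\le f(z)-f(z^*)-\langle\nabla f(z^*),z-z^*\rangle\le\Phi(z)-\Phi^*-\langle\lambda^*,Az-c\rangle\le\operatorname{Err}(z).\tag{21}$$

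Consider stage $R$, with input $z'$ and output $z$. Write $s=Az-c$ and $\hat g=\nabla f(z')+\hat\delta$. By convexity and (12),

$$f(z)-\tilde f(z)\le\langle H(\nabla f(z)-\hat g),s\rangle.$$

By (20), $\beta\ge4L$ and $q\ge48d$, every point $u$ satisfies $\|H(\nabla f(u)-\nabla f(z^*))\|^2/\mu\le\mathcal B(u)/9$. Apply the inequality $\|s\|\sum_{i=1}^4t_i\le\mu\|s\|^2+\sum_{i=1}^4t_i^2/\mu$ to obtain

$$\operatorname{Err}(z)\le\big[\tilde f(z)+\psi(z)-\Phi^*+\mu\|s\|^2\big]+\frac{\mathcal B(z)+\mathcal B(z')}9+\frac{\|H\hat\delta\|^2+4\Lambda^2}\mu.\tag{22}$$

Conditionally on $\hat g$, the function $\tilde f$ is convex and $L$-smooth, $\tilde f(z^*)=f(z^*)$, and its oracle has variance at most $9\eta_-^2$. By Lemma 4.2, the mean of the bracket in (22) is at most

$$2\gamma D^2(\bar R/R)^2+\frac{36\eta_-^2}{\gamma mR}.$$

Since $\mu=\gamma(q\bar R)^2/32$, (13) and (20) give

$$\frac{\mathbb E\|H\hat\delta\|^2}\mu\le\frac{\eta_-^2}{\gamma mR},\qquad\frac{4\Lambda^2}\mu\le\gamma D^2.$$

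The definition of $\eta_-$ ensures that $37\eta_-^2/(\gamma m\bar R)\le\gamma D^2$. Using (21) to absorb $\mathcal B(z)/9$, we conclude that

$$\mathbb E\operatorname{Err}(z)\le\tfrac18\mathbb E\mathcal B(z')+\tfrac92\gamma D^2(\bar R/R)^2.$$

Initially $\mathcal B(z_0)\le LD^2/2\le\gamma D^2\bar R^2$. By (21) and induction over the stages, $\mathbb E\operatorname{Err}(z)\le9\gamma D^2(\bar R/R)^2$. At $R=\bar R$ this equals $\epsilon$.

If $\psi=0$ and $\hat g=0$, then $AT(z)-c=P(AA^T)s$ has norm at most $\|s\|$. Hence

$$\operatorname{Err}(T(z))\le\tilde f(z)-\Phi^*+\mu\|s\|^2+\Lambda^2/\mu.$$

Its mean is at most $4\gamma D^2\le\epsilon$, and $Q_2$ has not been used. □

### 4.4 Decoys and Random Rotations

We use the following duality fact. Suppose that linear functionals on a finite-dimensional space satisfy $|\ell(P)|\le\sup_\tau|\ell_\tau(P)|$, where the right side is a norm. Then $\ell$ is a finite combination of the $\ell_\tau$ whose coefficients have absolute sum at most 2. Indeed, $\ell$ lies in the closure of their absolutely convex hull by separation. This hull has the origin in its interior, so it contains $\ell/2$.

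**Lemma 4.4** *Let $d$ be an integer with $0\le d<Q_1(\eta)/16$. There are a diagonal matrix $A_0$ with $\|A_0\|\le1$, a unit vector $o$ spanning its kernel, and vectors $a,b$ with $\langle a,o\rangle=\langle b,o\rangle=1$, such that:*

*(i) $\langle P(A_0)a,b\rangle=0$ for every polynomial $P$ of degree at most $d$;*

*(ii) $\|b\|^2\le3$;*

*(iii) for all $r>0$, both $\|\Pi_r(a-o)\|$ and $\|\Pi_r(b-o)\|$ are at most $\sqrt2\,\sigma(r)/\eta$, where $\Pi_r$ refers to $A_0$.*

*Proof* Put $v(\tau)=\sigma(1/|\tau|)/\eta$ and $\Omega=\{\tau:0<|\tau|\le1,\ v(\tau)>1\}$. Since $Q_1(\eta)>0$, this set contains $[1/2,1]$. We first show, by a classical logarithmic integral argument (see [22]), that

$$|P(0)|\le\sup_{\tau\in\Omega}v(\tau)|P(\tau)|\quad\text{whenever }\deg P\le d.\tag{23}$$

Otherwise, some such real $P$ has $|P|\le1/v$ on $\Omega$ and $|P(0)|>1$. Let $\tau_*$ maximize $|P|$ on $[-1,1]$. After a reflection, $\tau_*=\sin\theta_*$ with $0\le\theta_*\le\pi/2$. Since $\tau_*\notin\Omega$, it lies to the left of $\Omega\cap(0,1]$.

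The trigonometric polynomial $u(\theta)=P(\sin(\theta_*+\theta))/P(\tau_*)$ satisfies $|u|\le1=u(0)$, so $u'(0)=0$. Let $\mathcal U$ be the algebraic polynomial with $\mathcal U(e^{i\theta})=e^{id\theta}u(\theta)$. Then $\mathcal U(1)=1$ and $\mathcal U'(1)=d$. Since $\log|\mathcal U|$ is subharmonic, for $0<t<1$ we have

$$-\log|\mathcal U(t)|\ge\frac1{2\pi}\int_{-\pi}^\pi\frac{1-t^2}{|e^{i\theta}-t|^2}\log\frac1{|u(\theta)|}\,d\theta.$$

Divide by $1-t$ and let $t\uparrow1$. Fatou's lemma gives

$$d\ge\frac1\pi\int_{-\pi}^\pi\log\frac1{|u(\theta)|}\,\frac{d\theta}{\theta^2}.$$

Restrict the integral to $0<\theta\le\pi/2-\theta_*$ and substitute $\tau=\sin(\theta_*+\theta)$. There $\theta\le\pi\tau/2$, $d\theta\ge d\tau$ and $\log(1/|u|)\ge\log_+v(\tau)$. Thus

$$d\ge\frac4{\pi^3}\int_0^1\frac{\log_+v(\tau)}{\tau^2}\,d\tau=\frac4{\pi^3}\int_1^\infty\log_+\frac{\sigma(r)}\eta\,dr\ge\frac2{\pi^3}Q_1(\eta),$$

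where the last step uses that $\sigma$ is constant on $(0,2]$. This contradicts $d<Q_1(\eta)/16$ and proves (23).

By duality, there are finitely many $\tau_j\in\Omega$ and real $\omega_j$ such that $P(0)=\sum_j\omega_jP(\tau_j)$ for $\deg P\le d$, and the numbers $\mu_j=|\omega_j|/v(\tau_j)$ have sum at most 2. Let $A_0=\operatorname{diag}(0,\tau_1,\tau_2,\dots)$, let $o$ be the first coordinate vector, and put

$$a=\big(1,\ (v(\tau_j)\sqrt{\mu_j})_j\big),\qquad b=\big(1,\ (-\operatorname{sign}(\omega_j)\sqrt{\mu_j})_j\big).$$

Then $\langle P(A_0)a,b\rangle=P(0)-\sum_j\omega_jP(\tau_j)$, which gives (i). Property (ii) is immediate. Property (iii) holds because $1<v(\tau_j)\le\sigma(r)/\eta$ whenever $|\tau_j|\le1/r$. □

Our hard instances have no $y$-block and start at $z_0=0$. Their points are matrices $Z\in\mathbb R^{h\times n}$ with the Frobenius norm, and $A$ is left multiplication by a diagonal matrix. Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$.

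For an orthogonal map $U$ of $\mathbb R^{h\times n}$, the rotated instance has data $f\circ U^T$, $\psi\circ U^T$, $UAU^T$ and $Uc$, and oracle $UG(U^T\cdot,\xi)$. It belongs to the same class. We run the method with a uniformly random $U$ and pull all vectors back by $U^T$. The output counts as a last query. A lower bound on the average error then holds for some fixed $U$.

**Lemma 4.5** *Fix $h,k$, $\alpha>0$ and a bound on the number of queries. For large $n$, the run can be coupled with a random subspace $W\subset\mathbb R^n$ so that:*

*(i) each query is a linear combination of $c$ and earlier answers, plus a matrix whose rows lie in $W$;*

*(ii) with probability at least $3/4$, every $(w',w'')\in W\subset\mathbb R^k\times\mathbb R^{n-k}$ satisfies $\|w'\|\le\alpha\|w''\|$.*

*Proof* Fix the samples and the internal randomness of the method. We reveal $U$ gradually, beginning with $Uc$. Let $E$ be the span of $c$ and the pulled-back queries and answers so far. Suppose that, given these vectors and their images, $U$ is uniform among the orthogonal maps with those values.

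The next rotated query is determined by this information. Its component in $UE$ pulls back into $E$. Its other component, if nonzero, pulls back to a uniform direction in $E^\perp$. We generate this direction by projecting a fresh standard Gaussian matrix onto $E^\perp$. The pulled-back answer is then determined, and we reveal its image. Each step conditions on the value of $U$ or $U^T$ at a known vector, so the conditional law of $U$ keeps its form.

Draw one Gaussian matrix for each possible query, and let $W$ be the span of all their rows. Then (i) follows by induction. The law of $W$ is rotation invariant, and its dimension is bounded independently of $n$. The squared projections of $e_1,\dots,e_k$ onto $W$ have expected sum $k\dim W/n\to0$. Markov's inequality gives (ii). □

### 4.5 Proof of Theorem 3.3

*Proof* Rescale so that $D=1$. All instances below have $\lambda^*=0$.

*Step 1: a chain function.* Let $k=\lfloor\sqrt{L/(768\epsilon)}\rfloor\ge\sqrt{L/\epsilon}/56$, $\theta=1/(4k^{3/2})$ and $\alpha=\theta/32$. On $\mathbb R^n$ define

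$$\varphi_0(u)=\max\Big\{\max_{j\le k}(u_j-j\theta),\ 2\|u\|-3,\ -\frac1{\sqrt k}\Big\},\qquad\varphi(u)=\min_{\hat u}\Big\{\varphi_0(\hat u)+\frac4\theta\|\hat u-u\|^2\Big\}.$$

The function $\varphi$ is convex, 2-Lipschitz and $32k^{3/2}$-smooth. Its minimum $-1/\sqrt k$ is attained at the unit vector $u^*=-k^{-1/2}(e_1+\dots+e_k)$.

Assume the event of Lemma 4.5(ii). We claim that for $i\le k$ and $u\in\operatorname{span}\{e_1,\dots,e_{i-1}\}+W$,

$$\nabla\varphi(u)\in\operatorname{span}\{e_1,\dots,e_i\}+W,\qquad\varphi(u)\ge-\frac1{2\sqrt k}.\tag{24}$$

The minimizer $\hat u=u-\frac\theta8\nabla\varphi(u)$ satisfies $\|\hat u-u\|\le\theta/4$ and $\nabla\varphi(u)\in\partial\varphi_0(\hat u)$. If $\|\hat u\|>3$, only the norm term is active at $\hat u$, and $\varphi(u)>3$.

Otherwise $\|u\|\le4$, and $|\hat u_j|\le4\alpha+\theta/4=3\theta/8$ for $i\le j\le k$. The terms with $j>i$ are then strictly smaller than the term with $j=i$. Moreover, $\varphi(u)\ge\varphi_0(\hat u)\ge-(k+1)\theta\ge-1/(2\sqrt k)$.

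In both cases, $\nabla\varphi(u)-t\hat u\in\operatorname{span}\{e_1,\dots,e_i\}$ for some $t\ge0$. Substituting $\hat u=u-\frac\theta8\nabla\varphi(u)$ proves (24).

*Step 2: the term $Q_1$ and the bound on $N$.* Let $\eta=128\epsilon\sqrt N$. For an integer $0\le d<Q_1(\eta)/16$, take $A_0,o,a,b$ from Lemma 4.4. Put $\Gamma=8\epsilon\sqrt k$ and

$$AZ=A_0Z,\qquad c=0,\qquad\psi=0,\qquad f(Z)=\Gamma\varphi(Z^Tb).$$

The smoothness constant of $f$ is at most $96\Gamma k^{3/2}=768\epsilon k^2\le L$. The unit matrix $o\,u^{*T}$ is feasible and minimizes $f$ globally.

Let $\xi$ be a Bernoulli variable with mean $p=\min\{1,k/(8N)\}$, and define

$$G(Z,\xi)=\Gamma\Big(a+\frac\xi p(b-a)\Big)\nabla\varphi(Z^Tb)^T.$$

This oracle is unbiased. By Lemma 4.4(iii),

$$\mathbb E\|\Pi_r\delta\|^2\le\frac{8N}k\cdot\frac{8\sigma(r)^2}{\eta^2}\cdot4\Gamma^2=\sigma(r)^2,$$

so the instance lies in $\mathcal C_0$.

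For $0\le l\le d$, let $\mathcal E_{i,l}$ consist of the matrices $\sum_{j\le i}x_je_j^T+Z_W$, where $x_1,\dots,x_{i-1}$ are arbitrary, $x_i\in\operatorname{span}\{a,A_0a,\dots,A_0^la\}$, and the rows of $Z_W$ lie in $W$. These subspaces increase in lexicographic order. If $Z\in\mathcal E_{i,l}$ and $i\le k$, then Lemma 4.4(i) shows that (24) applies to $u=Z^Tb$. Consequently:

- an oracle answer with $\xi=0$ stays in $\mathcal E_{i,l}$;
- an oracle answer with $\xi=1$ lies in $\mathcal E_{i+1,0}$;
- a product lies in $\mathcal E_{i,l+1}$ if $l<d$, and in $\mathcal E_{i+1,0}$ if $l=d$.

By Lemma 4.5(i), the run starts in $\mathcal E_{1,0}$. Each increase of $i$ requires either a sample with $\xi=1$ or $d+1$ products. By Markov's inequality, fewer than $k/2$ samples equal 1 with probability at least $3/4$.

If $M\le k(d+1)/2$, the output therefore has $i\le k$ with probability at least $1/2$. By (24), its error is then at least $\Gamma/(2\sqrt k)=4\epsilon$, a contradiction. Since $d<Q_1(\eta)/16$ was arbitrary,

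$$M\ge\frac k{32}\,Q_1(128\epsilon\sqrt N).\tag{25}$$

This implies the last inequality of (15).

For the first inequality, take $A_0=0$, $a=b=o=1$ and exact gradients. Only oracle calls increase $i$, each by at most one, so $N\ge k$.

*Step 3: the term $\Lambda D/\epsilon$.* This is the bound of [10], extended to randomized methods. By Bernstein's inequality, $|P(0)|\le(M+2)\max_{|\tau|\le1}|\tau P(\tau)|$ whenever $\deg P\le M+1$. Duality gives

$$P(0)=\sum_j\omega_j\tau_jP(\tau_j),\qquad\sum_j|\omega_j|\le2(M+2).$$

Take $f=\psi=0$, $A_0=\operatorname{diag}(\tau_j)$ and $c=A_0x^*e_1^T$, where $(x_j^*)^2=|\omega_j|/\sum_i|\omega_i|$.

Apply Lemma 4.5 with $k=\alpha=1$. The residual of the output is $-P(A_0)c$ plus a matrix with rows in $W$, where $P(0)=1$ and $\deg P\le M+1$. By the Cauchy–Schwarz inequality, $\|P(A_0)c\|\ge1/(2(M+2))$. On the event (ii), adding rows from $W$ reduces this norm by a factor of at most $\sqrt2$. Hence $\epsilon\ge\Lambda/(2(M+2))$.

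*Step 4: the term $Q_2$.* Assume $Q_2(\eta_+)>0$. By (25), there is a largest integer $\bar l\ge1$ with $\sigma(2^{\bar l})>\eta_+$. Since $400>128e$, (25) also gives $2^{\bar l}\le32M$. Put $v_l=\sigma(2^l)/\eta_+$ for $1\le l\le\bar l$, put $v_{\bar l+1}=0$, and define

$$w_l^2=v_l^2-v_{l+1}^2,\qquad S^2=\sum_l4^lw_l^2,\qquad n_l=\lfloor2^lw_l^2/S\rfloor,\qquad S'=\sum_ln_l2^l.$$

Then $Q_2(\eta_+)^2\le2\sum_l4^lv_l^2\le\frac83S^2$ and $S-2^{\bar l+1}\le S'\le S$. Therefore

$$Q_2(\eta_+)\le2S'+128M.$$

It remains to prove $M\ge S'/16$. Suppose the contrary.

Form a list containing $n_l$ copies of $2^l$ for each $l$, and write this list twice to obtain $r_1,\dots,r_{2J}$. For block $i$, apply Lemma 4.4 with the profile $e\,\mathbf 1_{(0,r_i]}$, with $\eta=1$ and with degree $\lceil r_i/16\rceil-1$. Denote the resulting objects by $A_i,o_i,a_i,b_i$, and let $A$ be left multiplication by the direct sum of the $A_i$. Put

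$$t_i=\sqrt{\frac{r_i}{2S'}},\qquad x^*=\sum_it_io_i,\qquad\nu_i=\frac{b_i}{t_i}-\frac{a_{i+1}}{t_{i+1}}\quad(i<2J).$$

The vector $x^*$ has unit norm, and each half of the blocks carries half of its squared norm. The $\nu_i$ are orthogonal to $x^*$. They are also mutually orthogonal, because $\langle a_i,b_i\rangle=0$.

Let $c=0$, and let $\psi$ be the indicator of

$$X=\{Z:\ \|Z\|\le1,\ \nu_i^TZ=0\text{ for all }i\}.$$

With $\Gamma=10\epsilon$ and $\gamma_i=-\Gamma\sum_{j>i}t_j^2$, set

$$g_1=-\Gamma x^*+\sum_{1\le i<2J}\gamma_i\nu_i,\qquad g_0=-\Gamma a_1/t_1,\qquad f(Z)=\langle g_1e_1^T,Z\rangle.$$

On $X$ we have $f(Z)=-\Gamma\langle x^*e_1^T,Z\rangle$. Hence the feasible point $x^*e_1^T$ minimizes $f$ over $X$.

The oracle returns $\big(g_0+\frac\xi p(g_1-g_0)\big)e_1^T$, where $\xi$ is Bernoulli with mean $p=1/(4N)$. Block $i$ of $g_1-g_0$ equals

$$\big(\gamma_i(b_i-o_i)-\gamma_{i-1}(a_i-o_i)\big)/t_i.$$

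Since $|\gamma_i|\le\Gamma$, Lemma 4.4(iii) gives

$$\mathbb E\|\Pi_r\delta\|^2\le4N\cdot8e^2\Gamma^2\sum_{i:\,r_i\ge r}t_i^{-2}\le128e^2N\Gamma^2\sum_{l:\,2^l\ge r}w_l^2\le\frac{128e^2N\Gamma^2}{\eta_+^2}\,\sigma(r)^2\le\sigma(r)^2.$$

Thus the instance lies in $\mathcal C$.

Apply Lemma 4.5 with $k=1$ and $\alpha=1/32$. With probability at least $1/2$, its event (ii) occurs and every sample equals 0. We work on this event.

For $l<\lceil r_i/16\rceil$, consider the matrices $xe_1^T+Z_W$ in which $x$ is arbitrary before block $i$, lies in $\operatorname{span}\{a_i,\dots,A_i^la_i\}$ on block $i$, and vanishes afterwards. These subspaces contain all oracle answers. Projection onto $X$ removes the components along the $\nu_j$ and then rescales. It preserves each subspace, since $\langle\nu_j,x\rangle=0$ for $j\ge i$ and $\nu_je_1^T$ belongs to the subspace for $j<i$.

As in Step 2, passing block $i$ therefore takes $\lceil r_i/16\rceil$ products. Since $M<S'/16$, the rows of the output $Z$ in the last $J$ blocks lie in $W$. If $Z\notin X$, its error is infinite. Otherwise,

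$$\langle x^*e_1^T,Z\rangle\le(1+\alpha)/\sqrt2\le3/4,$$

and its error is at least $\Gamma/4$. The expected error is at least $\Gamma/8>\epsilon$, a contradiction. □

## 5 Examples

### 5.1 Noise in the Multiplier

Suppose that $\delta=u+A^T\zeta$, with $\mathbb E\|u\|^2\le\sigma_0^2$ and $\mathbb E\|\zeta\|^2\le\sigma_1^2$. Every oracle of bounded variance has such a decomposition with $u\in\ker A$. By (7), we may take $V_q^2=\sigma_0^2+\sigma_1^2/q^2$. If $N$ is a square, the choice $m=q=R=\sqrt N$ uses at most three products per sample and gives

$$\mathbb E\operatorname{Err}\le\frac{6\sigma_0D}{\sqrt N}+\frac{8LD^2+16\Lambda D+6\sigma_1D}N.$$

More generally, let $\epsilon\le LD^2/768$. For a large absolute constant $C$, suppose that

$$C\Big(\sqrt{\frac{LD^2}\epsilon}+\frac{\sigma_0^2D^2}{\epsilon^2}\Big)\le N\le\frac{\sigma_1^2D^2}{C\epsilon^2}.$$

Then the optimal number of products for this class is

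$$M=\Theta\Big(\frac{\Lambda D}\epsilon+\frac{\sigma_1\sqrt L\,D^2}{\epsilon^{3/2}\sqrt N}\Big).$$

The upper bound follows from (11) with $R\asymp\sqrt{LD^2/\epsilon}$ and $q\asymp\sigma_1D/(\epsilon\sqrt N)+\Lambda D/(\epsilon R)$. For the lower bound, apply Theorem 3.3 to the profile $e\eta_+\mathbf 1_{(0,r]}$ with $r=\sigma_1/(e\eta_+)\ge2$. Such noise has the form $A^T\zeta$ with $\mathbb E\|\zeta\|^2\le\sigma_1^2$, and $Q_1(\eta_+)=r$.

### 5.2 Spectral Gaps and Power Laws

Suppose that the nonzero singular values are at least $1/\chi$, where $\chi\ge2$. Let $\bar\sigma^2$ and $\sigma_0^2$ bound the total and tangent variances. The profile is $\bar\sigma$ on $(0,\chi]$ and $\sigma_0$ afterwards. For $\sigma_0\le\eta<\bar\sigma$,

$$Q_1(\eta)=\chi\log(\bar\sigma/\eta),\qquad Q_2(\eta)=\frac{\chi\bar\sigma}{\sqrt2\,\eta}.$$

The instances of Steps 2 and 4 for the profile $\bar\sigma\mathbf 1_{(0,\chi]}$ respect this gap. Thus the logarithm incurred by Chebyshev filtering is necessary for general matrices. With a side constraint, the dependence on $\bar\sigma$ becomes linear.

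For $\sigma(r)=\min\{1,(2/r)^\alpha\}$ with fixed $0<\alpha<1$, both integrals are of order $\eta^{-1/\alpha}$ as $\eta\to0$. With $L,D,\Lambda$ fixed and $M=N$, the minimax error is therefore of order

$$N^{-(2\alpha+1)/(\alpha+2)}.$$

Every exponent between $1/2$ and $1$ occurs.

### 5.3 Total Variation Regularization

The gain persists when $B$ is invertible. Consider $f(x)+g_0(Kx)$, where $K$ is one half of the first difference operator on $\mathbb R^n$. Introduce $y=\vartheta Kx$ with $\vartheta\ge1$, so that $A=[K,\,-I/\vartheta]/\sqrt2$.

Suppose that the noise in $x$ has covariance at most $(\bar\sigma^2/n)I$. The eigenvalues of $K^TK$ are $\sin^2(\pi j/(2n))\ge(j/n)^2$ for $0\le j<n$. Hence the tangent variance is at most

$$\frac{\bar\sigma^2}n\operatorname{tr}(I+\vartheta^2K^TK)^{-1}\le\bar\sigma^2\Big(\frac1n+\frac\pi{2\vartheta}\Big).$$

Let $z_0=0$, and let $x^*$ be piecewise constant with $\|x^*\|^2\asymp n$ and $\|Kx^*\|=O(1)$. The choice $\vartheta=\sqrt n$ keeps $D$ of order $\|x^*\|$. The coefficient of $1/\sqrt N$ in Sect. 5.1 is then smaller than $\bar\sigma\|x^*\|$ by a factor of order $n^{1/4}$.

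## 6 Conclusions

Products with the constraint matrix can replace samples, and (5) gives the optimal rate of exchange for every noise profile. The relevant variance depends on the constraint and on the number of products, and so do the importance weights (8).

The lower bound concerns high-dimensional problems, a given variance profile and a fresh sample at each call. As in [18], the oracle in Step 2 relies on rare large answers and is not the gradient of a convex sample function. We do not know whether convex sample functions, almost sure noise bounds or the reuse of samples permit a better trade-off.
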